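# Reaching the Computational Threshold of Adversarial Robust PCA via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal component analysis asks for an $m\times n$ matrix of rank $r$, with $m\le n$, after an adversary has altered a fraction $\alpha$ of each row and column. The standard polynomial-time guarantees require $\alpha=O(1/r)$, even when the singular subspaces are uniformly random. For such matrices, and for $r$ up to a constant multiple of $m$, we show that an iteration based on semidefinite programming converges linearly to the true matrix whenever $\alpha\le c\min\{1,\sqrt n/(r\log^2 n)\}$. We also show that a constant $\alpha$ can be tolerated in exponential time, while under the planted sparse vector hypothesis no polynomial-time algorithm tolerates $\alpha\ge n^{1/2+\delta}/r$. The main ingredient is a degree-six sum-of-squares certificate that a random subspace is far from all sparse vectors.

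## 1 Introduction

Robust principal component analysis (PCA) is the problem of separating a low-rank matrix from sparse errors of arbitrary size [5, 7]. We study it in the random orthogonal model of [6]. Let $r\le m\le n$, and let $U\subset\mathbb R^m$ and $V\subset\mathbb R^n$ be uniformly distributed $r$-dimensional subspaces, not necessarily independent. For $\alpha\ge 1/m$, let $\mathcal S_\alpha$ be the set of $m\times n$ matrices with at most $\alpha n$ nonzero entries in each row and at most $\alpha m$ in each column. We observe
$$A=M+S+Z,\qquad M=P_UMP_V,\quad S\in\mathcal S_\alpha. \tag{1}$$
An adversary who knows $U$ and $V$ chooses $M$, $S$ and the dense noise $Z$. Exact recovery means computing $M$, when $Z=0$, to any relative accuracy $\eta$ in time polynomial in $n$ and $\log(1/\eta)$. We consider two cases:

- Adversarial errors: the support of $S$ is unknown.
- Adversarial erasures: we are given the support of a matrix in $\mathcal S_\alpha$, and $S$ vanishes outside it.

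The standard guarantee is in terms of the coherence $\mu$, the least number such that the diagonal entries of $P_U$ and $P_V$ are at most $\mu r/m$ and $\mu r/n$, respectively.

**Theorem 1** ([16, 20]; see also [7]). *There is a constant $c>0$ such that exact recovery from adversarial errors is possible if $\alpha\le c/(\mu r)$.*

No assumption on coherence alone can improve the order $1/r$: a block diagonal matrix with $r$ equal all-one blocks has $\mu=1$ and belongs to $\mathcal S_{1/r}$. That example is very special. If the errors have random locations, a constant fraction of them can be corrected at nearly linear rank [5], and for random erasures the optimal sample size under incoherence has recently been determined [13, 23]. To our knowledge, it has remained open how many *adversarial* errors can be corrected efficiently in a typical matrix of rank $r$.

We show that the answer is $\alpha\approx\min\{1,\sqrt n/r\}$. Our algorithm reaches this level up to a factor $\log^2 n$, with no assumption on the singular values of $M$. For $r\ge\sqrt n$, this improves Theorem 1 by a factor of order $\sqrt n/\log^2 n$. The converse is a reduction from the planted sparse vector problem. It is conditional on the hardness of that problem, and it matches in the exponent. We also prove that a constant fraction of errors can be corrected in exponential time, and a constant fraction of erasures in polynomial time, even when $r$ is proportional to $m$. The computational difficulty therefore lies in locating the errors.

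The algorithm needs a certificate that $V$ is far from every $\alpha n$-sparse vector. Polynomial-time certificates were known for $\alpha\lesssim\min\{1,n/r^2\}$, through the $2\to4$ norm [3, 4], and for $\alpha\lesssim1/\sqrt{r\log n}$, through the entries of $P_V$ (compare [9]). Subexponential-time certificates for $r\gg\sqrt n$ are given in [11]. Mao and Wein [19] identified $\sqrt n/r$ as the threshold for finding one sparse vector planted in a Gaussian subspace, using a spectral estimator that does not provide a certificate. Theorem 5 below provides one at that level, up to logarithmic factors.

**Notation.** Let $P_U$ denote the orthogonal projector onto $U$. We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants. Throughout, $\varepsilon=1/300$.

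## 2 Recovery from adversarial errors

For a symmetric matrix $P$, define its largest $k$-sparse eigenvalue by
$$\varphi_k(P)=\max\{x^\top Px:\ |x|=1,\ x\text{ is }k\text{-sparse}\}.$$
If $\varphi_k(P_V)$ is small, then no vector of $V$ can be mistaken for a sparse error. We would like to impose this property on the row space of our estimate. Since $\varphi_k$ is intractable, we relax it.

A unit vector $x\in\mathbb R^n$ is $k$-sparse exactly when some $w\in\mathbb R^n$ satisfies
$$w_i^2-w_i=0,\quad w_ix_i-x_i=0\quad(i\le n),\qquad \sum_iw_i-k=0,\qquad |x|^2-1=0. \tag{2}$$
A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the polynomials in $(x,w)$ of degree at most six, such that

- $\widetilde{\mathbb E}1=1$;
- $\widetilde{\mathbb E}p^2\ge0$ whenever $\deg p\le3$;
- $\widetilde{\mathbb E}pq=0$ whenever $q$ is one of the polynomials in (2) and $\deg (pq)\le6$.

The corresponding sum-of-squares relaxation [3, 18] is
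$$\psi_k(P)=\max_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\,x^\top Px. \tag{3}$$
This is a semidefinite program (SDP) of polynomial size with a compact feasible set. Evaluation at a solution of (2) is a pseudo-expectation, so $\varphi_k\le\psi_k$. The matrix $\widetilde{\mathbb E}xx^\top$ is positive semidefinite with trace one, so $\psi_k$ is convex and monotone in the semidefinite order.

Set $k=2\lfloor\alpha n\rfloor$ and
$$\mathcal S=\mathcal S_\alpha,\qquad \mathcal C=\{P:\ 0\preceq P\preceq I,\ \psi_k(P)\le\varepsilon\}. \tag{4}$$
Starting from $M_0=0$, compute for $t\ge 0$
$$\begin{aligned}
S_t&\in\arg\min_{S'\in\mathcal S}\|A-M_t-S'\|_F, &\qquad B_t&=A-S_t,\\
P_{t+1}&\in\arg\min_{P\in\mathcal C}\ \langle I-P,\,B_t^\top B_t\rangle, & M_{t+1}&=B_tQ_{t+1},
\end{aligned} \tag{5}$$
where $Q_{t+1}$ projects onto the span of the eigenvectors of $P_{t+1}$ with eigenvalue at least $1/2$.

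The first minimization is a maximum-weight bipartite $b$-matching problem, with weights $(A-M_t)_{ij}^2$. The second is a convex program for which the SDP (3) is a separation oracle. As is customary, we count such programs and eigendecompositions as polynomial-time operations. The only model parameter used is $\alpha$.

**Theorem 2.** *There is a constant $c>0$ such that if*
$$r\le cm\qquad\text{and}\qquad \alpha\le c\min\Big\{1,\ \frac{\sqrt n}{r\log^2n}\Big\}, \tag{6}$$
*then the following holds with probability at least $1-4e^{-cm}$ over $U,V$. For all $M,S,Z$ in (1) and all $t\ge0$, the iteration (4)–(5) satisfies*
$$\|M_t-M\|_F\le2^{-t}\|M\|_F+15\|Z\|_F. \tag{7}$$

**Remark 1.** Alternating between a sparse fit and a low-rank fit is the scheme of [20, 25], and approximate projections appear in model-based compressed sensing [14]. Relaxing a projector to $0\preceq P\preceq I$ is familiar from sparse PCA [22]. Restricting a search to candidates that carry a sum-of-squares certificate is an idea from robust moment estimation [15, 17]. In (5), the certificate replaces the rank constraint altogether, and it is needed on only one side of the matrix.

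**Remark 2.** Principal component pursuit [5, 7] minimizes $\|L\|_*+\lambda\|S'\|_1$ subject to $L+S'=A$, where the norms are the nuclear norm and the entrywise $\ell_1$ norm. It cannot tolerate $\alpha>2/\sqrt r$, for any $M$ of rank $r$ and any $\lambda$. Indeed, let $S$ be an all-one block of size $\lfloor\alpha m\rfloor\times\lfloor\alpha n\rfloor$. If $(M,S)$ is optimal, then some $Y$ is a subgradient of $\|\cdot\|_*$ at $M$ and of $\lambda\|\cdot\|_1$ at $S$. Since $\|Y\|\le1$ and $Y$ equals $\lambda$ on the block, $\lambda^2\lfloor\alpha m\rfloor\lfloor\alpha n\rfloor\le1$. Also $r\le\|Y\|_F^2\le\lambda^2mn$. Together these give $\alpha\le2/\sqrt r$. Thus Theorem 2 cannot be obtained from a better analysis of that program.

## 3 Statistical and computational limits

The term $\sqrt n/r$ in (6) disappears if we allow unlimited time, or if the locations of the errors are revealed.

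**Theorem 3.** *There is a constant $c>0$ such that if $r\le cm$ and $\alpha\le c$, then with probability at least $1-4e^{-cm}$, the bound (7) holds for all $M,S,Z$ and $t$ for each of the following:*

1. *an exponential-time version of (5), under adversarial errors;*
2. *a polynomial-time version of (5), under adversarial erasures.*

To state the converse, we recall the planted sparse vector problem [4, 9, 19]. Let $s\in\mathbb R^N$ have independent entries, each equal to $0$ with probability $1-\rho$ and drawn from $\mathcal N(0,1/\rho)$ otherwise. Given $Y\in\mathbb R^{N\times d}$, the task is to test
$$H_0:\ Y\text{ is Gaussian}\qquad\text{against}\qquad H_1:\ Y=[\,s\ \ G\,]\,O,$$
where $G$ is an $N\times(d-1)$ Gaussian matrix, $O$ is a uniformly distributed orthogonal matrix, and $s,G,O$ are independent.

**Planted sparse vector hypothesis.** *Fix $\delta>0$. If $N\to\infty$, $d\le N$ and $\rho d\ge N^{1/2+\delta}$, then every randomized polynomial-time test satisfies $\mathbb P_{H_1}(\text{reject})-\mathbb P_{H_0}(\text{reject})\to0$.*

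This hypothesis is unproved. Mao and Wein [19] established the corresponding lower bound for low-degree polynomials when the nonzero entries are $\pm\rho^{-1/2}$. We use Gaussian nonzero entries because discrete ones can be attacked by lattice reduction [10, 24]. Appendix A proves the low-degree bound for this version.

**Theorem 4.** *Assume the planted sparse vector hypothesis. There is a constant $c>0$ with the following property. Fix $\delta>0$, and let $n\to\infty$ with $r\le cm$ and*
$$n^{1/2+\delta}/r\le\alpha\le c. \tag{8}$$
*Let $M=G_1G_2^\top$, where $G_1\in\mathbb R^{m\times r}$ and $G_2\in\mathbb R^{n\times r}$ are independent Gaussian matrices. Then there is a random $S\in\mathcal S_\alpha$, independent of $M$, such that every randomized polynomial-time estimator $\widehat M$ based on $M+S$ satisfies*
$$\mathbb P\big\{\|\widehat M-M\|_F\le\sqrt{mn}/10\big\}\to0.$$

This $M$ has uniformly distributed singular subspaces, and $\|M\|_F$ is of order $\sqrt{mnr}$. Under (6), the accuracy in Theorem 4 is reached after $O(\log n)$ iterations.

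To compare the results, take $m=n$, $r=\lfloor n^\beta\rfloor$ and $\alpha=n^{-\gamma}$, with $\beta,\gamma\in(0,1)$ fixed.

- $\gamma>\beta$: Theorem 1 already gives exact recovery.
- $\beta/2<\gamma<\beta$: Theorem 1 does not apply, and Theorem 2 gives exact recovery.
- $\beta-1/2<\gamma<\beta/2$: principal component pursuit fails, and Theorem 2 gives exact recovery.
- $\gamma<\beta-1/2$: recovery is possible in exponential time, but not in polynomial time under the planted sparse vector hypothesis.

## 4 Proofs

We first collect some estimates for Gaussian matrices, and use them to bound the relaxation (3) on a random subspace. The recovery theorems then follow from a deterministic lemma.

### 4.1 Estimates for Gaussian matrices

For an $a\times b$ Gaussian matrix $G$, each of the bounds $\|G\|\le\sqrt a+\sqrt b+t$ and (when $a\ge b$) $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ [8]. A uniform $r$-dimensional subspace of $\mathbb R^n$ is the column space of an $n\times r$ Gaussian matrix $G$. If $r\le n/16$, its projector $P$ therefore satisfies
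$$P\preceq\frac4nGG^\top\quad\text{with probability at least }1-e^{-n/32}. \tag{9}$$

**Lemma 1.** *There is $c_0>0$ such that if $k,r\le c_0n$, then $\varphi_k(P)\le\varepsilon$ with probability at least $1-2e^{-c_0n}$.*

*Proof.* We have $\varphi_k(GG^\top)=\max_{|J|=k}\|G_J\|^2$, where $G_J$ consists of the rows in $J$. Let $t=\sqrt{\varepsilon n}/4$. For small $c_0$, we have $\sqrt k+\sqrt r\le t$ and $\binom nke^{-t^2/2}\le e^{-c_0n}$. By the union bound, $\varphi_k(GG^\top)\le\varepsilon n/4$ with probability at least $1-e^{-c_0n}$. Now apply (9). ∎

The next lemma is a standard decoupling inequality.

**Lemma 2.** *Let $\mathcal B$ be a bilinear map into a space with a seminorm $[\![\cdot]\!]$, and let $G,G'$ be independent Gaussian matrices of the same size. Then*
$$\mathbb E[\![\mathcal B(G,G)]\!]\le[\![\mathbb E\mathcal B(G,G)]\!]+2\,\mathbb E[\![\mathcal B(G,G')]\!].$$

*Proof.* By Jensen's inequality, $\mathbb E[\![\mathcal B(G,G)-\mathbb E\mathcal B(G,G)]\!]\le\mathbb E[\![\mathcal B(G,G)-\mathcal B(G',G')]\!]$. The last difference equals $\mathcal B(G_+,G_-)+\mathcal B(G_-,G_+)$, where $G_\pm=(G\pm G')/\sqrt2$ are independent Gaussian matrices. ∎

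**Lemma 3** (iterated noncommutative Khintchine inequality [2, 12]). *Let $T=\sum_{j_1,\dots,j_q}g^{(1)}_{j_1}\cdots g^{(q)}_{j_q}A_{j_1\dots j_q}$, where the $g^{(s)}_j$ are independent standard Gaussians and the $A_{j_1\dots j_q}$ are fixed matrices. Let $D\ge2$ bound their dimensions and the range of each index. Then*
$$\mathbb E\|T\|\le C_q(\log D)^{q/2}\max_{R\subseteq\{1,\dots,q\}}\Big\|\sum_{j_1,\dots,j_q}\Big[\Big(\bigotimes_{s\in R}e_{j_s}\Big)\Big(\bigotimes_{s\notin R}e_{j_s}\Big)^{\!\top}\Big]\otimes A_{j_1\dots j_q}\Big\|.$$

We apply this to cycles, using the vertex separator argument for graph matrices [1, 2].

**Lemma 4.** *Let $\sqrt n\le r\le n$, $n\ge 2$ and $1\le\ell\le4$. Let $K_1,L_1,\dots,K_\ell,L_\ell$ be independent $n\times r$ Gaussian matrices. Arrange the numbers*
$$\prod_{s=1}^\ell(K_sL_s^\top)_{i_si_{s+1}},\qquad i_{\ell+1}=i_1,$$
*in a matrix $T_\ell$ with rows indexed by $(i_s)_{s\text{ odd}}$ and columns by $(i_s)_{s\text{ even}}$, where $1\le s\le\ell$. Then*
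$$\mathbb E\|T_\ell\|\le C(\log n)^\ell\,r^{\ell/2}\,n^{\lceil\ell/2\rceil/2}.$$

*Proof.* Expand the products as a sum over labelings of a cycle $i_1,a_1,i_2,a_2,\dots,i_\ell,a_\ell$. Each vertex $i_s$ has *size* $n$ and each vertex $a_s$ has size $r$, the size being the number of possible labels. The $2\ell$ edges carry independent Gaussian matrices, so Lemma 3 applies with $q=2\ell$.

Fix a set $R$ of edges. Let $\mathcal R$ consist of the $i_s$ with $s$ odd and the endpoints of the edges in $R$. Let $\mathcal R'$ consist of the $i_s$ with $s$ even and the endpoints of the other edges. Every vertex lies in $\mathcal R\cup\mathcal R'$.

After its zero rows and columns are removed, the matrix in Lemma 3 has rows indexed by labelings of $\mathcal R$ and columns indexed by labelings of $\mathcal R'$. An entry is $1$ if the two labelings agree on $\mathcal R\cap\mathcal R'$, and $0$ otherwise. This is a block diagonal matrix with all-one blocks, and its squared norm is
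$$(nr)^\ell\Big/\prod_{v\in\mathcal R\cap\mathcal R'}\operatorname{size}(v).$$

There are $2\lfloor\ell/2\rfloor$ arcs $i_s,a_s,i_{s+1}$ that join an odd-numbered $i$ to an even-numbered one. Each edge lies within $\mathcal R$ or within $\mathcal R'$, so each such arc meets $\mathcal R\cap\mathcal R'$. A vertex of size $n$ lies on at most two arcs, and a vertex of size $r\ge\sqrt n$ lies on at most one. Hence the denominator is at least $n^{\lfloor\ell/2\rfloor}$, which proves the claim. ∎

### 4.2 The relaxation on a random subspace

**Theorem 5.** *Let $P$ be the projector onto a uniform $r$-dimensional subspace of $\mathbb R^n$. There is $c_1>0$ such that if*
$$r\le c_1n,\qquad 1\le k\le c_1\min\Big\{n,\ \frac{n^{3/2}}{r\log^2n}\Big\},$$
*then $\psi_k(P)\le\varepsilon$ with probability at least $1-2e^{-c_1n}$.*

*Proof.* Let $G$ be as in (9), with rows $g_1,\dots,g_n$, and let $\Gamma=GG^\top$. It suffices to prove
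$$\mathbb E\psi_k(\Gamma)\le\varepsilon n/16. \tag{10}$$
Indeed, $\psi_k(\Gamma)^{1/2}=\max_{\widetilde{\mathbb E}}\|(\widetilde{\mathbb E}xx^\top)^{1/2}G\|_F$ is a $1$-Lipschitz function of $G$. So (10) and Gaussian concentration give $\psi_k(\Gamma)\le\varepsilon n/4$ with probability at least $1-e^{-\varepsilon n/32}$. The theorem then follows from (9) and monotonicity.

*Step 1: moment inequalities.* For vectors $f,h$ of polynomials of degree at most three and a constant matrix $T$, positivity of $\widetilde{\mathbb E}$ gives the Cauchy–Schwarz inequality
$$|\widetilde{\mathbb E}f^\top Th|\le\|T\|\,(\widetilde{\mathbb E}|f|^2)^{1/2}(\widetilde{\mathbb E}|h|^2)^{1/2}. \tag{11}$$
Polynomial identities below are understood modulo (2), and none involves degree above six. Put
$$W=\operatorname{diag}(w),\qquad H=G^\top WG,\qquad y=G^\top x,\qquad\kappa=\|G\|^2,$$
and note that $\mathbb E\kappa^2\le Cn^2$. Fix a pseudo-expectation and define
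$$m_1=\widetilde{\mathbb E}|y|^2=\widetilde{\mathbb E}x^\top\Gamma x,\qquad m_2=\widetilde{\mathbb E}|WGy|^2=\widetilde{\mathbb E}y^\top Hy,\qquad m_3=\widetilde{\mathbb E}|Hy|^2.$$
Applying (11) to $m_1=\widetilde{\mathbb E}\langle x,WGy\rangle$ and to $m_2=\widetilde{\mathbb E}\langle y,Hy\rangle$ yields
$$m_1^2\le m_2,\qquad m_2^2\le m_1m_3,\qquad\text{and hence}\qquad m_1^3\le m_3. \tag{12}$$
From (11), $|x|^2=1$, and the identity $|Gy|^2=|WGy|^2+|(I-W)Gy|^2$, we get
$$m_1\le\kappa,\qquad m_2\le\kappa^2,\qquad\widetilde{\mathbb E}|y|^4\le\kappa^2. \tag{13}$$
Since $\operatorname{tr}H=\sum_iw_i^2|g_i|^2$ and $|g_i|^2\le\kappa$, we also have
$$\widetilde{\mathbb E}\operatorname{tr}H\le k\kappa,\qquad\widetilde{\mathbb E}\big[|y|^2\operatorname{tr}H\big]\le k\kappa^2. \tag{14}$$

*Step 2: the case $r\le\sqrt n$.* Here the argument is essentially that of [3]. Let $\Xi$ be the matrix with columns $\xi_i=\operatorname{vec}(g_ig_i^\top-I)$, so that $\operatorname{vec}(H-kI)=\Xi w$. By (11)–(13),
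$$m_1^2\le m_2=km_1+\widetilde{\mathbb E}\langle y\otimes y,\Xi w\rangle\le\kappa\big(k+\sqrt k\,\|\Xi\|\big).$$
Independent positive semidefinite $D\times D$ matrices $X_i$ satisfy [21]
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+C\log(2D)\,\mathbb E\max_i\|X_i\|.$$
For $X_i=\xi_i\xi_i^\top$ we have $\|\mathbb EX_i\|=2$ and $\mathbb E\max_i\|X_i\|\le C(r+\log n)^2$. Thus $\mathbb E\|\Xi\|^2\le C(n+r^2\log n)$, and
$$\mathbb E\psi_k(\Gamma)^2\le Cn\Big(k+\sqrt{k(n+r^2\log n)}\Big)\le C\sqrt{c_1}\,n^2.$$
This proves (10) when $c_1$ is small. From now on, assume $r>\sqrt n$.

*Step 3: a centered matrix polynomial.* Define
$$F=\begin{cases}H^2-(2k+r+2)H-(\operatorname{tr}H)I+k(k+r+1)I,& r\le k,\\[2pt]
W\Gamma W\Gamma W-(2r+k+2)W\Gamma W-(\operatorname{tr}H)W+r(k+r+1)W,& r>k.\end{cases}$$
For a matrix $F'$ of polynomials of degree at most three, let $\nu(F')=\max_{\widetilde{\mathbb E}}(\widetilde{\mathbb E}\|F'\|_F^2)^{1/2}$. This is a seminorm.

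If $r\le k$, then $\widetilde{\mathbb E}y^\top Fy\le\kappa\,\nu(F)$ by (11) and (13). Expanding $F$ and using (13)–(14) gives
$$m_3\le\kappa\,\nu(F)+(3k+r+2)\kappa^2.$$
If $r>k$, then $\widetilde{\mathbb E}x^\top Fx\le\nu(F)$, and in the same way
$$m_2\le\nu(F)+(2r+2k+2)\kappa.$$
Use $m_1^3\le m_3$ in the first case and $m_1^3\le\kappa m_2$ in the second. In both cases,
$$\psi_k(\Gamma)^3\le\kappa\,\nu(F)+4(k+r)\kappa^2. \tag{15}$$
We will show that
$$\mathbb E\nu(F)^2\le Ck^2r^2n\log^4n. \tag{16}$$
With (15), this gives $\mathbb E\psi_k(\Gamma)^3\le Ckrn^{3/2}\log^2n+C(k+r)n^2\le Cc_1n^3$, and hence (10).

*Step 4: decoupling.* Write $G=(G_1+G_2+G_3+G_4)/2$ with independent Gaussian matrices $G_s$, and put
$$F_0=\begin{cases}G_1^\top WG_2G_3^\top WG_4,& r\le k,\\ WG_1G_2^\top WG_3G_4^\top W,& r>k.\end{cases}$$
We claim that $F=16\,\mathbb E[F_0\mid G]$. The matrices $G_s-G/2$ are jointly independent of $G$, and corresponding entries of two of them have covariance $-1/4$. By Isserlis' formula, $16\,\mathbb E[F_0\mid G]$ is the product with $G$ in all four positions, minus the six single contractions, plus the three double contractions. To contract two positions is to put the same fresh Gaussian matrix in both and average over it. Using $W^2=W$ and $\operatorname{tr}W=k$, the contractions are:

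| positions | 12, 34 (each) | 23 | 13, 24 (each) | 14 | double (total) |
|---|---|---|---|---|---|
| $r\le k$ | $kH$ | $rH$ | $H$ | $(\operatorname{tr}H)I$ | $(k^2+k+kr)I$ |
| $r>k$ | $rW\Gamma W$ | $kW\Gamma W$ | $W\Gamma W$ | $(\operatorname{tr}H)W$ | $(r^2+r+kr)W$ |

This proves the claim. By Jensen's inequality, $\mathbb E\nu(F)^2\le256\,\mathbb E\nu(F_0)^2$.

Let $F_0'$ be built in the same way from independent copies $G_1',\dots,G_4'$. For $J\subseteq\{1,2,3,4\}$, obtain a polynomial $p_J(w)$ from $\langle F_0,F_0'\rangle$ by setting $G_s'=G_s$ and averaging over $G_s$, for every $s\in J$. Use the seminorm $[\![p]\!]=\max_{\widetilde{\mathbb E}}|\widetilde{\mathbb E}p|$, so that $\nu(F_0)^2=[\![\langle F_0,F_0\rangle]\!]$. Four successive applications of Lemma 2 give
$$\mathbb E\nu(F_0)^2\le16\sum_J\mathbb E[\![p_J]\!]. \tag{17}$$

*Step 5: the sixteen terms.* An entry of $F_0$ is a sum over labelings of a path $v_0,\dots,v_4$ with given end labels, where the edge $v_{s-1}v_s$ carries $G_s$. The vertices alternate between sizes $n$ and $r$, and a vertex of size $n$ with label $i$ carries the factor $w_i$. The end vertices have size $r$ if $r\le k$, and size $n$ otherwise.

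The polynomial $\langle F_0,F_0'\rangle$ is a sum over two such paths with common ends. Averaging over $G_s$ identifies $v_{s-1}$ and $v_s$ with their copies and deletes both copies of the edge. Since $w_i^2=w_i$, it follows that $p_J$ factors over the components of the path that remain when the edges in $J$ are deleted:

- An isolated vertex contributes $r$ if its size is $r$, and $\sum_iw_i=k$ if its size is $n$.
- A component with $\ell\ge1$ edges forms a cycle of length $2\ell$ with its copy. It contributes $(w^{\otimes\lceil\ell/2\rceil})^\top T_\ell\,w^{\otimes\lfloor\ell/2\rfloor}$, with $T_\ell$ as in Lemma 4. Different components use independent matrices.

Apply (11) to the tensor product of these matrices $T_\ell$. Each side has at most two factors of $w$, and $\widetilde{\mathbb E}|w^{\otimes a}|^2=k^a$. Put $\tau=\sqrt{kr}$ and $b=\min\{k,r\}$. By Lemma 4, a component with $\ell$ edges contributes at most $C(\log n)^\ell\tau^\ell n^{\lceil\ell/2\rceil/2}$ to the bound on $\mathbb E[\![p_J]\!]$. By our choice between the two forms of $F$, an isolated $v_0$, $v_2$ or $v_4$ contributes $b$, and an isolated $v_1$ or $v_3$ contributes $\tau^2/b$. Up to a factor $C\log^4n$, the resulting bounds are:

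| edge counts of the nontrivial components | bound on $\mathbb E[\![p_J]\!]$ |
|---|---|
| $4$ | $\tau^4n$ |
| $3$ | $\tau^3n\cdot b$ |
| $2,1$ | $\tau^3n$ |
| $2$ | $\tau^2\sqrt n\cdot\max\{\tau^2,b^2\}$ |
| $1,1$ | $\tau^2n\cdot b$ |
| $1$ | $\tau\sqrt n\cdot\tau^2b$ |
| none | $\tau^4b$ |

Since $1\le b\le\tau$ and $b\le n$, each bound is at most $\tau^4n=k^2r^2n$. Substituting in (17) proves (16). ∎

### 4.3 Proofs of the recovery guarantees

We first give a deterministic condition under which (5) converges.

**Lemma 5.** *Let $A=M+S+Z$ with $M=P_UMP_V$. Let $\mathcal S$ be a closed set of matrices containing $S$, and let $\mathcal C$ be a compact subset of $\{P:0\preceq P\preceq I\}$ containing $P_V$. Suppose that every difference $D$ of two elements of $\mathcal S$ satisfies*
$$\|P_UD\|_F^2\le\varepsilon\|D\|_F^2,\qquad\operatorname{tr}(DPD^\top)\le\varepsilon\|D\|_F^2\quad\text{for all }P\in\mathcal C. \tag{18}$$
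*Then the iteration (5) satisfies (7).*

*Proof.* Set $Q_0=0$, so that $M_t=M_tQ_t$ for all $t\ge0$. For $t\ge1$, the definition of $Q_t$ gives
$$Q_t\preceq2P_t,\qquad I-Q_t\preceq2(I-P_t). \tag{19}$$
Fix $t\ge 0$, and let $\Delta=M-M_t$ and $D=S_t-S$. Optimality of $S_t$ implies $\|\Delta+Z-D\|_F\le\|\Delta+Z\|_F$, that is,
$$\|D\|_F^2\le2\langle D,\Delta+Z\rangle. \tag{20}$$

The key observation is that $(I-P_U)\Delta=-(I-P_U)M_t$ is unchanged by right multiplication by $Q_t$. Therefore
$$\begin{aligned}\langle D,\Delta\rangle&=\langle P_UD,P_U\Delta\rangle+\langle DQ_t,(I-P_U)\Delta\rangle\\
&\overset{(a)}\le\|D\|_F\Big(\sqrt\varepsilon\,\|P_U\Delta\|_F+\sqrt{2\varepsilon}\,\|(I-P_U)\Delta\|_F\Big)\overset{(b)}\le\tfrac1{10}\|D\|_F\|\Delta\|_F,\end{aligned}$$
where (a) uses (18) and (19), and (b) uses Cauchy–Schwarz and $3\varepsilon=1/100$. By (20), $\|D\|_F\le\frac15\|\Delta\|_F+2\|Z\|_F$. Since $B_t-M=Z-D$,
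$$\|B_t-M\|_F\le\tfrac15\|\Delta\|_F+3\|Z\|_F. \tag{21}$$

Next,
$$\|B_t-M_{t+1}\|_F^2\overset{(a)}\le2\langle I-P_{t+1},B_t^\top B_t\rangle\overset{(b)}\le2\|B_t(I-P_V)\|_F^2\overset{(c)}\le2\|B_t-M\|_F^2,$$
where (a) uses (19), (b) uses $P_V\in\mathcal C$, and (c) uses $M(I-P_V)=0$. Combining this with (21) and $1+\sqrt2\le5/2$, we obtain
$$\|M_{t+1}-M\|_F\le\tfrac12\|M_t-M\|_F+\tfrac{15}2\|Z\|_F.$$
Now (7) follows by induction. ∎

*Proof of Theorem 2.* Let $k=2\lfloor\alpha n\rfloor$ and $k'=2\lfloor\alpha m\rfloor$. For small $c$, Lemma 1 and Theorem 5 give $\varphi_{k'}(P_U)\le\varepsilon$ and $\psi_k(P_V)\le\varepsilon$ with probability at least $1-4e^{-cm}$. This event depends only on $U$ and $V$, and on it $P_V\in\mathcal C$. A difference of two elements of $\mathcal S_\alpha$ has $k'$-sparse columns and $k$-sparse rows. Summing over columns gives the first part of (18). Summing over rows and using $\varphi_k\le\psi_k$ gives the second. Lemma 5 completes the proof. ∎

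*Proof of Theorem 3.* With the same $k$ and $k'$, Lemma 1 gives $\varphi_{k'}(P_U)\le\varepsilon$ and $\varphi_k(P_V)\le\varepsilon$ with the stated probability. For the first part, replace $\psi_k$ by $\varphi_k$ in (4) and argue as above.

For the second part, let $E_i$ be the set of erased positions in row $i$. Let $\mathcal S$ consist of all matrices supported on the erased positions, and let
$$\mathcal C=\{P:\ 0\preceq P\preceq I,\ \ P_{E_i\times E_i}\preceq\varepsilon I\ \text{ for all }i\le m\}.$$
Minimizing over $\mathcal C$ is an SDP of polynomial size. Again $P_V\in\mathcal C$ and (18) holds, so Lemma 5 applies. ∎

### 4.4 Proof of the computational lower bound

*Proof of Theorem 4.* Take $N=m+n$, $d=r+1$ and $\rho=\alpha/2$. By (8), $\rho d\ge N^{(1+\delta)/2}$ for large $n$, so the hypothesis applies. In particular, $\rho m\to\infty$.

Given $Y$, let $Y_1$ consist of its first $m$ rows and $Y_2$ of the rest, and form $A=Y_1Y_2^\top$. Under $H_1$, splitting $s$ and $G$ in the same way gives
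$$A=G_1G_2^\top+s_1s_2^\top.$$
By Chebyshev's inequality, with probability tending to one, $s_1s_2^\top\in\mathcal S_\alpha$ and $\|s_1s_2^\top\|_F\ge\frac45\sqrt{mn}$. Define $S=s_1s_2^\top$ on this event and $S=0$ otherwise. Then $S$ is independent of $M=G_1G_2^\top$, and $A=M+S$ with probability tending to one.

Given an estimator, we construct a test. Compute $\widehat M$ from $A$. Let $\widehat S$ be a point of $\mathcal S_\alpha$ nearest to $A-\widehat M$, and let $\Pi$ be the projector onto the column space of $Y_1$. Reject $H_0$ if
$$\widehat S\ne0\qquad\text{and}\qquad\|(I-\Pi)\widehat S\|_F\le\tfrac12\|\widehat S\|_F.$$

Under $H_0$, Lemma 1 gives $\varphi_{\lfloor\alpha m\rfloor}(\Pi)\le\varepsilon$ with probability tending to one. In that case $\|(I-\Pi)\widehat S\|_F^2\ge(1-\varepsilon)\|\widehat S\|_F^2$, and the test does not reject.

Under $H_1$, suppose that the event defining $S$ occurs and that $\|\widehat M-M\|_F\le\sqrt{mn}/10$. Then $\|\widehat S-S\|_F\le\sqrt{mn}/5$, so $\|\widehat S\|_F\ge\frac35\sqrt{mn}$. Since $\Pi S=S$, we also have $\|(I-\Pi)\widehat S\|_F\le\sqrt{mn}/5$, and the test rejects. Hence
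$$\mathbb P\big\{\|\widehat M-M\|_F\le\sqrt{mn}/10\big\}\le\mathbb P_{H_1}(\text{reject})-\mathbb P_{H_0}(\text{reject})+o(1),$$
which tends to zero by the hypothesis. ∎

## Appendix A: Low-degree evidence for the hypothesis

Let $\mathrm{Adv}_D$ be the maximum of $\mathbb E_{H_1}f/(\mathbb E_{H_0}f^2)^{1/2}$ over nonzero polynomials $f(Y)$ of degree at most $D$. Following the method of [19], we show that
$$\mathrm{Adv}_D\to1\qquad\text{if }d\le N\text{ and }1\le D=o(\rho d/\sqrt N).$$

Let $h_a$ be the orthonormal Hermite polynomials, and put $\theta_a=\mathbb Eh_a(s_i)$ for an entry $s_i$ of $s$. Let $u$ be the first row of $O$. Given $u$, the rows of $Y$ are independent, and each row $z$ satisfies
$$\mathbb E[h_\beta(z)\mid u]=\theta_{|\beta|}\sqrt{|\beta|!/\beta!}\;u^\beta$$
for every multi-index $\beta$ with sum $|\beta|$. This follows by comparing coefficients in the Hermite generating function. Summing the squared Hermite coefficients gives
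$$\mathrm{Adv}_D^2=\sum_{j\le D}\mathbb E\langle u,u'\rangle^j\sum_{a_1+\dots+a_N=j}\ \prod_{i=1}^N\theta_{a_i}^2,$$
where $u,u'$ are independent uniform unit vectors in $\mathbb R^d$.

We have $\theta_0=1$, and $\theta_a=0$ if $a$ is odd or $a=2$. For $b\ge2$,
$$|\theta_{2b}|=\frac{\sqrt{(2b)!}}{2^b\,b!}\,\Big|(1-\rho)(-1)^b+\rho(\rho^{-1}-1)^b\Big|\le\rho^{1-b}.$$
So only even $j=2q$ contribute. A contributing tuple with $t$ nonzero entries has $t\le q/2$ and weight at most $\rho^{2t-2q}$. There are at most $N^t$ choices of its support, and at most $2^q$ compositions of $q$ in all. Since $N\rho^2\ge1$ for large $N$, the inner sum is at most
$$2^q(N\rho^2)^{q/2}\rho^{-2q}=(2\sqrt N/\rho)^q.$$
Finally, $\mathbb E\langle u,u'\rangle^{2q}\le(2q-1)!!/d^q\le(q/d)^q$. Therefore
$$0\le\mathrm{Adv}_D^2-1\le\sum_{2\le q\le D/2}\Big(\frac{D\sqrt N}{\rho d}\Big)^q\to0.$$
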